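# The Price of Determinism in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear ranker orders every query correctly with margin $\gamma$, a perceptron-like algorithm has cumulative Average Precision (AP) and Normalized Discounted Cumulative Gain (NDCG) loss $O(1/\gamma^2)$. This is optimal among deterministic algorithms and does not involve the number $m$ of documents per query. We show that this independence of $m$ cannot be extended to non-separable data. If the best linear ranker has cumulative margin loss $K$, the deterministic minimax loss is $\Theta(1/\gamma^2+K\log m)$ for AP and $\Theta(1/\gamma^2+K\log^2m)$ for NDCG, provided $1/\gamma\ge1+\log^*m$. The lower bound repeats a single query. The matching algorithm has no tuning parameters and sorts documents by their median position in a population of perceptrons. We also identify the best possible multiplier of $K$. It is $(1+o(1))\ln m$ for AP, $(1+o(1))\ln^2m/\ln2$ for NDCG, and between $m-k+1$ and $m$ for NDCG cut off at $k$. The last two values follow from an exact formula that holds for every discount function. The corresponding multiplier in classification is 2.

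## 1 Introduction

In online learning to rank, a learner repeatedly orders the $m$ documents retrieved for a query and is then shown their relevance. Its rankings are usually scored by AP or by NDCG (Järvelin and Kekäläinen, 2002). Both measures weigh the top of the list most heavily.

Chaudhuri and Tewari (2015) extended Novikoff's perceptron theorem to these measures. They proved that, on data separable with margin $\gamma$, the best cumulative loss of a deterministic algorithm is $\Theta(1/\gamma^2)$ for every $m$. On non-separable data, their guarantees are stated through hinge-like surrogates. One misplaced document can make such a surrogate exceed 1 while barely changing AP or NDCG.

In classification, a deterministic learner can do without a surrogate: weighted majority makes about twice as many mistakes as the best expert. We ask how close a deterministic ranking algorithm can come to such a guarantee. We measure the comparator by its own AP or NDCG loss $K$, with score differences below $\gamma$ resolved against it. The case $K=0$ is exactly the separability assumption above. Our contributions are as follows.

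- We prove that every deterministic algorithm can be forced to lose $\Omega(1/\gamma^2+K\log m)$ under AP and $\Omega(1/\gamma^2+K\log^2m)$ under NDCG (Theorem 8). We give an algorithm that matches both bounds without knowing $\gamma$ or $K$ (Theorem 9).
- We determine the optimal multiplier of $K$ exactly for every discount function (Theorem 11), and asymptotically for AP (Theorem 13). Cutting NDCG off at a small $k$ raises this multiplier from order $\log^2m$ to about $m$ (Corollary 12).
- We show that both perceptrons of Chaudhuri and Tewari have a multiplier nearly linear in $m$ (Theorem 6). A different perceptron update comes within a factor $O(1/\gamma)$ of the optimal multiplier (Theorem 7).

Section 2 sets up the problem, and Section 3 relates it to weighted majority. Section 4 develops the surrogate used in our upper bounds. Section 5 treats single perceptrons, Section 6 the minimax bound, and Section 7 the sharp multipliers. Section 8 discusses related work.

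## 2 Problem Definition

In round $t$ the learner receives $X_t\in\mathbb R^{m\times d}$, with $m\ge2$, whose rows $x_{t,i}$ have Euclidean norm at most 1. For rows of norm at most $R_X$, replace $\gamma$ by $\gamma/R_X$ throughout. The learner outputs an arbitrary ranking $\pi_t$ and then receives a relevance vector $R_t\in\{0,1,2,\dots\}^m$.

We write $p_\pi(i)$ for the position of document $i$ in $\pi$, and $H_n=\sum_{j\le n}1/j$. The number of applications of $\log_2$ needed to bring $m$ to at most 1 is $\log^*m$.

We identify a binary relevance vector with its set $S$ of relevant documents, and put $r=|S|$. Let $n_j$ be the number of irrelevant documents above the $j$th relevant one, so that $n_1\le\dots\le n_r$. The losses $1-\mathrm{AP}$ and $1-\mathrm{NDCG}$ are

$$
\ell_{\rm AP}(\pi,S)=\frac1r\sum_{j=1}^r\frac{n_j}{j+n_j},\qquad
\ell_{\rm NDCG}(\pi,S)=\frac1{Z_r}\sum_{j=1}^r\big(D(j)-D(j+n_j)\big),
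\tag{1}
$$

where $D(j)=1/\log_2(1+j)$ and $Z_r=\sum_{j\le r}D(j)$. Setting $D(j)=0$ for $j>k$ gives $\mathrm{NDCG}_k$.

AP is defined only for binary relevance. For NDCG with gains $2^{R_i}-1$, consider the nonempty level sets $S_g=\{i:R_i\ge g\}$, $g\ge1$. Since $2^{R_i}-1=\sum_g2^{g-1}\mathbf 1[i\in S_g]$, and one ranking is ideal for all levels, we have the standard decomposition

$$
\ell(\pi,R)=\sum_g\lambda_g\,\ell(\pi,S_g),\qquad \lambda_g\propto2^{g-1}Z_{|S_g|},\qquad\sum_g\lambda_g=1 .
\tag{2}
$$

For AP there is one level, with $\lambda_1=1$. Rounds with $R=0$ have no loss and are ignored.

**Margin loss.** A ranking is *$\gamma$-compatible* with a score vector $s$ if it places $i$ above $j$ whenever $s_i-s_j\ge\gamma$. Let $\ell_\gamma(s,R)$ be the largest loss of a $\gamma$-compatible ranking. A sequence is *$(\gamma,K)$-separable* if some $u$ with $\|u\|\le1$ satisfies

$$
\sum_t\ell_\gamma(X_tu,R_t)\le K .
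$$

If all scores are $\gamma$ apart, $\ell_\gamma$ is the ordinary loss of $u$. For AP and uncut NDCG, $\ell_\gamma(s,R)=0$ holds exactly when $s_i-s_j\ge\gamma$ for all pairs with $R_i>R_j$. This is the margin condition of Chaudhuri and Tewari.

**Quantities of interest.** The *minimax loss* $V(m,\gamma,K)$ is the least cumulative loss that a deterministic algorithm can guarantee on all $(\gamma,K)$-separable sequences, in the worst case over $d$.

The *competitive ratio* $\rho(m)$ is the infimum of the numbers $C$ with the following property. For all $d$ and $\gamma>0$, there are a deterministic algorithm and a finite $c_0$ such that, for every $K$, the algorithm loses at most $CK+c_0$ on all $(\gamma,K)$-separable sequences.

## 3 Weighted Majority and Rounding

In binary classification, the optimal competitive ratio of a deterministic learner is 2 (Littlestone and Warmuth, 1994). The factor is the cost of rounding a distribution over predictions to one prediction: a majority vote errs only if half of the weight errs. The same reasoning applies to ranking.

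Call $C$ a *rounding factor* if, for every distribution $\mu$ over rankings, there is a ranking $\pi$ such that

$$
\ell(\pi,S)\le C\,\mathbb E_{\sigma\sim\mu}\,\ell(\sigma,S)\quad\text{for all nonempty }S .
\tag{3}
$$

**Lemma 1.** *For AP, and for NDCG with any nonincreasing nonnegative discount with $D(1)>0$, $\rho(m)$ is the infimum of the rounding factors.*

*Proof.* Let $C$ be a rounding factor. Take a $\gamma/3$-net of the unit ball, of size $N$, and treat each net point as an expert that ranks by its scores. The net point closest to $u$ always outputs a $\gamma$-compatible ranking, so its total loss is at most $K$.

Start with unit weights, and multiply each weight by $1-\eta\ell$ after each round, where $0<\eta<1$. Let $\bar\ell_t$ be the weighted average loss in round $t$. The final total weight lies between $(1-\eta)^K$ and $N\exp(-\eta\sum_t\bar\ell_t)$. Hence

$$
\sum_t\bar\ell_t\le\frac{-\ln(1-\eta)}{\eta}K+\frac{\ln N}{\eta}.
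\tag{4}
$$

By (2) and (3), rounding the weighted distribution loses at most $C\bar\ell_t$ in round $t$. Letting $\eta\to0$ gives $\rho(m)\le C$.

Conversely, suppose (3) fails for some $\mu$. There are finitely many rankings, so for some $\varepsilon>0$ every $\pi$ has a set $S(\pi)$ that violates (3) by at least $\varepsilon$.

Use one coordinate for each of the $d$ rankings $\sigma$ in the support of $\mu$. Let $\gamma=1/(m\sqrt d)$, and give document $i$ the value $-\gamma p_\sigma(i)$ in coordinate $\sigma$. The only ranking compatible with the scores of the corresponding basis vector is $\sigma$.

Present this query $T$ times and answer $\pi_t$ with $S(\pi_t)$. By averaging, the sequence is $(\gamma,K)$-separable for $K=\sum_t\mathbb E_\mu\ell(\sigma,S(\pi_t))$. The learner loses at least $CK+\varepsilon T$, and $T$ is arbitrary. ∎

By (4), a learner that samples its ranking, unseen by the adversary, attains a multiplier arbitrarily close to 1. The growth in $m$ proved below is therefore the price of determinism.

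## 4 A Pair-Counting Surrogate

Let $P(\pi,S)$ be the set of pairs $(i,j)$ such that $i$ is relevant, $j$ is among the first $r$ irrelevant documents of $\pi$, and $j$ is above $i$. Put $\Lambda=\log_2(2m+2)$ and define

$$
\psi(\pi,S)=\frac{|P(\pi,S)|}{r^2}=\frac1{r^2}\sum_{j=1}^r\min(n_j,r),\qquad
\phi(\pi,S)=\min\{1,\Lambda\psi(\pi,S)\}.
$$

In Sections 4–6, $\ell$ is the AP loss or the uncut NDCG loss. We set $(\alpha,\nu)=(2,1)$ for AP and $(\alpha,\nu)=(8\Lambda,2)$ for NDCG. In both cases $\alpha\Lambda=\Theta(\log^\nu m)$.

### 4.1 Comparison with AP and NDCG

**Lemma 2.** *For all $\pi$ and nonempty $S$, we have $\psi(\pi,S)/\alpha\le\ell(\pi,S)\le\phi(\pi,S)$. For AP, moreover, $\ell(\pi,S)\le H_r\psi(\pi,S)$.*

*Proof.* Write $n_j'=\min(n_j,r)$. This sequence is nondecreasing, so Chebyshev's sum inequality gives

$$
\sum_jn_j'c_j\le r\psi\sum_jc_j\quad\text{for every nonincreasing sequence }c .
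\tag{5}
$$

For AP, we have $n_j'/(2r)\le n_j/(j+n_j)\le n_j'/j$. With (5), this gives $\psi/2\le\ell\le H_r\psi\le\Lambda\psi$.

For NDCG, $D$ is convex and decreasing on $[1,\infty)$. Treating $n_j\le r$ and $n_j>r$ separately,

$$
D(j)-D(j+n_j)\le n_j'\big(D(j)-D(j+1)+D(j)/r\big).
$$

Then (5) and $Z_r\ge rD(r)$ give $\ell\le(r/Z_r+1)\psi\le\Lambda\psi$.

In the other direction,

$$
D(j)-D(j+n_j)\ge n_j'\,|D'(2r)|=\frac{n_j'\,D(2r)}{(2r+1)\ln(2r+1)} .
$$

For $j\le r$ we have $D(j)/D(2r)\le1+\log_2(2r/j)$. Summing and using $r^r/r!\le e^r$ gives $Z_r\le3.5\,rD(2r)$. Thus $\ell\ge\psi/(10.5\ln(2r+1))\ge\psi/(8\Lambda)$.

Finally, $\ell\le1$ for both measures. ∎

### 4.2 Properties of the Surrogate

**Most counted pairs give valid updates.** Fix $(X,R)$, $u$ and $\gamma$. Call a pair $(i,j)$ *bad* if $\langle u,x_i-x_j\rangle<\gamma/2$, and *good* otherwise.

**Lemma 3.** *There are numbers $\beta_g\ge0$ with $\sum_g\lambda_g\beta_g\le2\alpha\,\ell_\gamma(Xu,R)$ such that, for every ranking $\sigma$ and level $g$, the set $P(\sigma,S_g)$ has at most $|S_g|^2\beta_g$ bad pairs.*

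*Proof.* Let $s=Xu$. Let $\sigma^1$ sort the documents by decreasing $\lfloor s_i/\gamma\rfloor$, and $\sigma^2$ by decreasing $\lfloor s_i/\gamma+1/2\rfloor$. In both, break ties by putting less relevant documents first. Both rankings are $\gamma$-compatible. Put $\beta_g=\psi(\sigma^1,S_g)+\psi(\sigma^2,S_g)$. The bound on $\sum_g\lambda_g\beta_g$ follows from Lemma 2 and (2).

Suppose $R_i>R_j$ and $s_i-s_j<\gamma/2$. The interval $(s_j,s_i]$ contains at most one multiple of $\gamma/2$, so $\sigma^1$ or $\sigma^2$ places $j$ above $i$. Each $i\in S_g$ occurs in at most $|S_g|$ pairs of $P(\sigma,S_g)$. Therefore $\sigma^k$ inverts at most $|S_g|^2\psi(\sigma^k,S_g)$ of these pairs, for $k=1,2$. ∎

**The surrogate can be rounded at constant cost.** Let $\mu$ be a distribution over rankings and $0<\delta\le1/2$. A vector $\theta\in\mathbb R^m$ is *$\delta$-central* for $\mu$ if, for every $i$,

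$$
\Pr(p_\sigma(i)\le\theta_i)\ge\delta\qquad\text{and}\qquad\Pr(p_\sigma(i)\ge\theta_i)\ge\delta .
$$

**Lemma 4.** *If $\theta$ is $\delta$-central and $\pi$ sorts the documents by increasing $\theta_i$, then $\psi(\pi,S)\le24\,\delta^{-2}\,\mathbb E\,\psi(\sigma,S)$ for all nonempty $S$.*

*Proof.* Measure positions from the ideal boundary by putting $y_i=p_\sigma(i)-r-\frac12$ and $z_i=\theta_i-r-\frac12$. Define the displacements

$$
h_i(y)=\min(r,y_+)\ \text{ for }i\in S,\qquad h_i(y)=(-y)_+\ \text{ for }i\notin S .
$$

Let $F=\mathbb E\sum_ih_i(y_i)$ and $g_i=h_i(z_i)$.

A relevant document at position $p>r$ lies in at least $\min(r,p-r)$ pairs of $P(\sigma,S)$. An irrelevant document at position $p\le r$ lies in at least $r-p+1$ such pairs. Hence $F\le2r^2\,\mathbb E\psi(\sigma,S)$, and it suffices to prove $|P(\pi,S)|\le12F/\delta^2$.

This is immediate if $F\ge r^2$. If $F=0$, centrality gives $z_i<0$ on $S$ and $z_i>0$ off $S$, so $\pi$ is perfect. Assume from now on that $0<F<r^2$.

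Each $h_i$ is monotone, so centrality gives $\mathbb Eh_i(y_i)\ge\delta g_i$. Thus $\sum_ig_i\le F/\delta$.

For $\sqrt F\le x\le r$, let $W(x)=\{i:|z_i|\le x\}$. If $i\in W(x)$ is relevant, then $y_i\ge-x$ with probability at least $\delta$. If it is irrelevant, then $y_i\le x$ with probability at least $\delta$. In either case, Markov's inequality gives

$$
\delta\le\Pr(|y_i|\le x)+\mathbb Eh_i(y_i)/x .
$$

The $y_i$ are distinct elements of $\mathbb Z+\frac12$, so at most $4x$ of them lie in $[-x,x]$. Summing over $i\in W(x)$,

$$
|W(x)|\le(4x+F/x)/\delta\le5x/\delta .
\tag{6}
$$

We now count $P(\pi,S)$. A relevant document with $g_i=r$ lies in at most $g_i$ pairs, which we charge to it.

Every other pair $(i,j)$ satisfies $-g_j\le z_j\le z_i\le g_i$. Both of its documents therefore lie in $W(x)$ for $x=\max(g_i,g_j,\sqrt F)\le r$. By (6), at most $|W(\sqrt F)|^2/4\le25F/(4\delta^2)$ pairs have $x=\sqrt F$.

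Charge each remaining pair to a member with the larger value of $g$. By (6), every document $i$ is charged at most $5g_i/\delta$ times. The total is at most $(25/4+5)F/\delta^2\le12F/\delta^2$. ∎

**Corollary 5.** *If $\pi$ sorts the documents by their median positions under $\mu$, then $\phi(\pi,S)\le216\,\mathbb E\,\phi(\sigma,S)$ for all nonempty $S$.*

*Proof.* If $\Pr(\phi(\sigma,S)=1)\ge1/4$, the right side exceeds 1. Otherwise, the medians are $1/3$-central for $\mu$ conditioned on $\phi<1$. Lemma 4 gives $\Lambda\psi(\pi,S)\le216\,\mathbb E[\phi\mid\phi<1]\le216\,\mathbb E\phi$. ∎

The cap at 1 in the definition of $\phi$ is what will keep $m$ out of the term $1/\gamma^2$.

## 5 Perceptron-like Algorithms

### 5.1 The Existing Perceptrons

Algorithms 2 and 3 of Chaudhuri and Tewari (2015) start at $w=0$ and rank by $s=Xw$. After a round with nonzero loss, they take a subgradient step of size $\eta$, computed from maximizing indices. For binary relevance, their respective surrogates are

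$$
\sum_{i\in S}v_i\max_{j\notin S}(1+s_j-s_i)_+\qquad\text{and}\qquad\max_{i\in S,\,j\notin S}(1+s_j-s_i)_+ ,
$$

where the $v_i$ are nonnegative and sum to 1.

**Theorem 6.** *Let $m\ge3$ and $r=\lfloor(m-1)/2\rfloor$. For either algorithm, every $\eta>0$ and every $T$, there is a $(1/2,\,T\Lambda/r)$-separable sequence of length $T$ in dimension one on which the algorithm loses at least $(2T/5-2)/\alpha$. Its multiplier of $K$ is therefore $\Omega(m/\log^\nu m)$.*

*Proof.* Repeat one query. It has $r$ relevant documents at $0$, one irrelevant document at $\xi=1/\sqrt2$, and at least $r$ further irrelevant documents at $-1$. Index the documents so that the ranking output at $w=0$ is imperfect. Every ranking that is $1/2$-compatible with $u=1$ has $\psi=1/r$, and so has loss at most $\Lambda/r$.

Both algorithms subtract $\eta\xi$ from $w$ when $w>0$ and add $\eta$ when $w<0$. In the first round they take one of these two steps. Since $\xi$ is irrational, $w$ never returns to 0. Also $w\ge-\eta$ throughout.

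If $A$ steps go up, then $A-(T-A)\xi\ge-1$. Hence $w<0$ in at least $2T/5-2$ rounds. In those rounds $\psi=1$, so the loss is at least $1/\alpha$ by Lemma 2. ∎

### 5.2 A Perceptron with a Polylogarithmic Multiplier

In the example above, a single document controls the whole update. Averaging over $P(\pi,S)$ prevents this.

> **Algorithm 1: Pair-averaging perceptron.** Start with $w_1=0$. In round $t$:
> 1. Output the ranking $\pi_t$ obtained by sorting $X_tw_t$, and receive $R_t$.
> 2. For each level $g$ with $P(\pi_t,S_g)\ne\emptyset$, let $z_g$ be the average of $x_{t,i}-x_{t,j}$ over $(i,j)\in P(\pi_t,S_g)$.
> 3. Set $w_{t+1}=w_t+\sum_g\lambda_g\,\phi(\pi_t,S_g)\,z_g$.

**Theorem 7.** *For $0<\gamma\le2$, Algorithm 1 loses at most $16/\gamma^2+24\alpha\Lambda K/\gamma$ on every $(\gamma,K)$-separable sequence.*

*Proof.* Let $Q_t=\sum_g\lambda_g\phi(\pi_t,S_g)\le1$ and $Q=\sum_tQ_t$. By Lemma 2, the total loss is at most $Q$. The update has norm at most $2Q_t$ and a nonpositive inner product with $w_t$. Hence $\|w_{T+1}\|^2\le4Q$.

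Good pairs have $\langle u,x_i-x_j\rangle\ge\gamma/2$, and bad pairs have $\langle u,x_i-x_j\rangle\ge\gamma/2-3$. Each pair at level $g$ enters the update with coefficient at most $\lambda_g\Lambda/|S_g|^2$. Lemma 3 now gives

$$
\gamma Q/2-6\alpha\Lambda K\le\langle u,w_{T+1}\rangle\le2\sqrt Q\le\gamma Q/4+4/\gamma .
$$

Rearranging proves the claim. ∎

## 6 Minimax Bound on Non-separable Data

### 6.1 Lower Bound

The adversary declares the learner's top document irrelevant, which is the most expensive single error. A randomly chosen comparator usually places the same document far from the top, where it costs little. The construction achieves this with very few score levels, so that the margin stays large.

We use Theorem 9 of Chaudhuri and Tewari (2015) in the following form. For $m\ge2$, $\gamma\le1/2$ and $d\ge1/\gamma^2$, every deterministic algorithm has AP and NDCG loss $\Omega(1/\gamma^2)$ on some $(\gamma,0)$-separable sequence with binary relevance.

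**Theorem 8.** *There is an absolute constant $c>0$ such that, for all $m\ge2$, $K\ge0$ and $0<\gamma\le1/(1+\log^*m)$,*

$$
V(m,\gamma,K)\ge c\,\big(1/\gamma^2+K\log^\nu m\big).
$$

*This holds even when relevance is binary.*

*Proof.* **The query.** Let $h=\lfloor\log_2m\rfloor$ and $N=2^h$. Define $a_1=20$ and $a_{l+1}=2^{a_l/4}$, which gives $20,32,256,2^{64},\dots$. Let $J$ be the first index with $a_J\ge h$.

Let $t_0=1$ and $t_{l+1}=2^{t_l}$. Then $a_l\ge16t_{l-1}$, directly for $l\le2$ and by induction afterwards. Since $h\le t_{\log^*m-1}$, we get $J\le\log^*m$. Set $h_0=0$, $h_l=a_l$ for $0<l<J$, and $h_J=h_{J+1}=h$.

Index $N$ *main* documents by $\{0,1\}^h$. Use one coordinate for each binary string whose length is one of $h_0,\dots,h_J$. A main document has the value $1/\sqrt{J+1}$ at each of its $J+1$ prefixes of these lengths, and 0 elsewhere. The other $m-N$ documents are zero vectors.

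**The labels.** Present this query in every round. Let $i_t$ be the main document that the learner ranks highest. Declare the other main documents relevant, and all remaining documents irrelevant.

Let $\epsilon(p)$ be the loss of a ranking that puts the main documents first, with $i_t$ at position $p$. By (1),

$$
\epsilon(p)=\frac{H_N-H_p}{N-1}\ \text{ for AP},\qquad\epsilon(p)=\frac{D(p)-D(N)}{Z_{N-1}}\ \text{ for NDCG}.
$$

Both functions are decreasing. The learner has $n_j\ge1$ for every $j$, so it loses at least $\epsilon(1)$ in each round.

**The comparator.** Fix the resulting sequence. Choose a main document $b$ uniformly at random, and let $u$ be its feature vector. The *depth* of a main document is the largest $l\le J$ such that it shares its first $h_l$ bits with $b$.

A document of depth $l$ has score $(l+1)/(J+1)$, and the zero vectors have score 0. Distinct scores thus differ by at least $\gamma$. In particular, every compatible ranking puts the main documents first.

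Let $l$ be the depth of $i_t$, and put $Y=h_{l+1}\in\{1,\dots,h\}$. If $l<J$, exactly $N2^{-Y}$ documents are deeper than $i_t$. If $l=J$, then $N2^{-Y}=1$. In both cases, $i_t$ has position at least $p=N2^{-Y}$ in every compatible ranking. So the margin loss in round $t$ is at most $\epsilon(p)$.

Depth $l$ has probability at most $2^{-h_l}$, and therefore

$$
\mathbb EY^2\le20^2+\sum_{l\ge1}a_{l+1}^2\,2^{-a_l}+h^22^{-h}\le402 .
$$

For AP, we have $H_N-H_p\le Y\ln2$ and $H_N-1\ge h/2$. For NDCG, we have $D(1)-D(N)\ge1/3$ and

$$
D(p)-D(N)=\frac{\log_2\frac{N+1}{p+1}}{\log_2(N+1)\log_2(p+1)}\le\frac{Y}{h\max(1,h-Y)}\le\frac{Y(1+Y)}{h^2}.
$$

In both cases $\epsilon(p)\le6Y^2\epsilon(1)/h^\nu$. The expected margin loss per round is thus at most $2412\,\epsilon(1)/h^\nu$.

Play $T=\lfloor Kh^\nu/(2412\,\epsilon(1))\rfloor$ rounds. Some $b$ has total margin loss at most $K$, while the learner loses at least $Kh^\nu/2412-1$. The larger of this bound and the cited $\Omega(1/\gamma^2)$ bound has the claimed order. ∎

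### 6.2 A Matching Algorithm

Algorithm 1 loses a factor $1/\gamma$ because one bad update can undo many good ones. We avoid this by keeping both the updated and the old weight vector. Write $\sigma_w$ for the ranking obtained by sorting $X_tw$, with ties broken by index.

> **Algorithm 2: Median of perceptrons.** Maintain masses on finitely many vectors, starting with mass 1 on $w=0$. In round $t$:
> 1. Sort the documents by the mass-weighted (lower) median of their positions $p_{\sigma_w}(i)$. Output this ranking and receive $R_t$.
> 2. Simultaneously for all $w$ and $g$, remove the fraction $\lambda_g\phi(\sigma_w,S_g)$ of the mass of $w$.
> 3. Return a quarter of each removed portion to $w$. Spread another quarter evenly over the vectors $w+x_{t,i}-x_{t,j}$, for $(i,j)\in P(\sigma_w,S_g)$. Discard the rest.

**Theorem 9.** *For all $\gamma>0$ and $K\ge0$, Algorithm 2 loses at most $2400\,(8/\gamma^2+\alpha\Lambda K)$ on every $(\gamma,K)$-separable sequence.*

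*Proof.* Let $\mu_t$ be the mass function before round $t$, and $M_t$ its total mass. Let $Q_t$ be the average of $\sum_g\lambda_g\phi(\sigma_w,S_g)$ under $\mu_t/M_t$.

By (2), Lemma 2 and Corollary 5, the loss in round $t$ is at most $216Q_t$. Also $M_{t+1}=M_t(1-Q_t/2)$, so $M_{T+1}\le\exp(-\sum_tQ_t/2)$.

To bound the mass from below, put $v=8u/\gamma$ and define

$$
\Phi_t=\sum_w\mu_t(w)\,2^{-\|w-v\|^2}\le M_t,\qquad\text{so that}\qquad\Phi_1\ge2^{-64/\gamma^2}.
$$

Let $z=x_{t,i}-x_{t,j}$ for a good pair in $P(\sigma_w,S_g)$. Then $\langle w,z\rangle\le0$, $\langle v,z\rangle\ge4$ and $\|z\|^2\le4$. Consequently $\|w+z-v\|^2\le\|w-v\|^2-4$. Moving mass along a good pair thus multiplies its contribution to $\Phi$ by at least 16.

Consider the portion removed from $w$ at level $g$. There are two cases.

- At least half of $P(\sigma_w,S_g)$ is good. Then the contribution of this portion is multiplied by at least $\frac14\cdot\frac12\cdot16\ge1$.
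- More than half is bad. Then the contribution is multiplied by at least $\frac14$, and Lemma 3 gives $\phi(\sigma_w,S_g)\le2\Lambda\beta_g$.

Let $\kappa_t=\ell_\gamma(X_tu,R_t)$. By Lemma 3, portions of the second kind make up a fraction $x\le\min(1,4\alpha\Lambda\kappa_t)$ of the mass of $w$. Since $1-\frac34x\ge4^{-x}$ on $[0,1]$, we get $\Phi_{t+1}\ge2^{-8\alpha\Lambda\kappa_t}\Phi_t$.

Comparing the two bounds on $M_{T+1}$ gives

$$
\sum_tQ_t\le2\ln2\,\big(64/\gamma^2+8\alpha\Lambda K\big).
$$

Multiplying by 216 completes the proof. ∎

**Corollary 10.** *For all $m\ge2$, $K\ge0$ and $0<\gamma\le1/(1+\log^*m)$,*

$$
V_{\rm AP}(m,\gamma,K)=\Theta\Big(\frac1{\gamma^2}+K\log m\Big),\qquad
V_{\rm NDCG}(m,\gamma,K)=\Theta\Big(\frac1{\gamma^2}+K\log^2m\Big).
$$

**Range of the margin.** The condition on $\gamma$ is used only in the lower bound. It holds for all $\gamma\le1/6$ when $m\le2^{65536}$.

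**Number of relevant documents.** Suppose that at most $\bar r$ documents per query have nonzero relevance, where $1\le\bar r<m$. Lemma 2 then holds with $\Lambda=\log_2(2\bar r+2)$, and the lower bound can be run with $h=\lfloor\log_2(\bar r+1)\rfloor$. Corollary 10 therefore holds with $\bar r+1$ in place of $m$. The logarithms come from long lists of relevant documents.

## 7 Sharp Competitive Ratios

We now compute $\rho(m)$. Consider NDCG with an arbitrary nonconstant discount $D_1\ge\dots\ge D_m\ge0$. For a window of positions $W=\{a,\dots,b\}$, let $n=b-a+1$ and let $\bar D_W$ be the mean discount on $W$. Put

$$
f_W(j)=\sum_{i=a}^{a+j-1}(D_i-\bar D_W),\qquad0\le j\le n .
$$

The $j$ largest discounts in $W$ sum to $j\bar D_W+f_W(j)$, and the $j$ smallest sum to $j\bar D_W-f_W(n-j)$. The function $f_W$ is concave and vanishes at $0$ and $n$. It is positive in between unless $D$ is constant on $W$.

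**Theorem 11.** *We have*

$$
\rho(m)=1+\max_W\ \max_{0<j<|W|}\ \frac{f_W(|W|-j)}{f_W(j)},
$$

*where $W$ ranges over the windows on which $D$ is not constant. Sorting the documents by expected discount is an optimal rounding rule.*

*Proof.* We apply Lemma 1. Let $\kappa$ be the maximum above. For $v\in\mathbb R^m$, put $A(v,S)=Z_{|S|}-\sum_{i\in S}v_i$. A ranking $\pi$ has discount vector $v^\pi_i=D_{p_\pi(i)}$ and loss $A(v^\pi,S)/Z_{|S|}$. A distribution $\mu$ has expected loss $A(e,S)/Z_{|S|}$, where $e=\mathbb E_\mu v^\sigma$.

**Lower bound.** Let $\mu$ permute documents $a,\dots,b$ uniformly within $W$, and keep every other document $i$ at position $i$. The expected loss is zero on $\{1,\dots,b\}$ and, if $a>1$, on $\{1,\dots,a-1\}$. A ranking $\pi$ satisfying (3) has zero loss on these sets too. It therefore gives documents $a,\dots,b$ the multiset of discounts $\{D_a,\dots,D_b\}$.

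Let $S$ consist of $1,\dots,a-1$ and the $j$ documents among $a,\dots,b$ with the smallest discounts under $\pi$. Then

$$
A(v^\pi,S)=f_W(j)+f_W(n-j),\qquad A(e,S)=f_W(j).
$$

Hence every rounding factor is at least $1+\kappa$.

**Upper bound.** Relabel the documents so that $e_1\ge\dots\ge e_m$, and let $\pi$ be the identity. We must show that $A(D,S)\le(1+\kappa)A(e,S)$ for all $S$.

Call a vector a *block average* if it arises by splitting the positions into windows and replacing $D$ by its mean on each. We claim that $e$ is a convex combination of block averages.

Suppose first that $D$ is strictly decreasing. The vector $e$ lies in the polytope defined by $\sum_ie_i=Z_m$ and the constraints

$$
e_k\ge e_{k+1},\qquad e_1+\dots+e_k\le Z_k\qquad(1\le k<m).
$$

If the second constraint is tight at $k$, then $e_k\ge D_k>D_{k+1}\ge e_{k+1}$, so the first is not. A vertex needs $m-1$ tight constraints, hence exactly one for each $k$. Such a point is a block average. If $D$ has ties, apply this argument to the discounts $D_i+\varepsilon(m-i)$ with the same $\mu$, and let $\varepsilon\to0$. The sorted expected discounts and the block averages both converge, which proves the claim.

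Since $A$ is affine in its first argument, we may now assume that $e$ is a block average. Put $e'=e-(D-e)/\kappa$. In a block $W$ of size $n$, any $j$ coordinates of $e'$ sum to at most

$$
j\bar D_W+f_W(n-j)/\kappa\le j\bar D_W+f_W(j),
$$

which is the sum of the $j$ largest discounts in $W$. Adding over blocks shows that $A(e',S)\ge0$. Finally, $(1+\kappa)e=D+\kappa e'$, so

$$
(1+\kappa)A(e,S)=A(D,S)+\kappa A(e',S)\ge A(D,S).\qquad∎
$$

**Corollary 12.** *For a linear discount, $\rho(m)=2$. For $\mathrm{NDCG}_k$ with $k<m$, we have $m-k+1\le\rho(m)\le m$. For standard NDCG,*

$$
\rho(m)=\max_{2\le n\le m}\frac{n\,(1-D(n))}{Z_n-nD(n)}=(1+o(1))\frac{\ln^2m}{\ln2}.
$$

*Proof.* For a linear discount, $f_W(j)=f_W(n-j)$. For any discount, concavity gives $f_W(j)\ge\max f_W/(n-1)$ when $0<j<n$, so $\rho(m)\le m$. For $\mathrm{NDCG}_k$, the window $\{k,\dots,m\}$ with $j=n-1$ gives $m-k+1$.

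For standard NDCG, fix $W$. Let $c_i=D_{a+i-1}-\bar D_W$ and $\kappa_W=c_1/|c_n|$. Since $D$ is convex, the sequence $-\kappa_Wc_{n+1-i}-c_i$ is concave. It starts at 0 and sums to 0. Once it becomes negative it stays negative, so its partial sums $\kappa_Wf_W(n-j)-f_W(j)$ are nonnegative. Equality holds at $j=1$, and so the inner maximum in Theorem 11 equals $\kappa_W$.

With $\Delta_i=D(i)-D(i+1)$, we have

$$
1+\kappa_W=\frac{D_a-D_b}{\bar D_W-D_b}=\frac{n\sum_{i<n}\Delta_{a+i-1}}{\sum_{i<n}i\,\Delta_{a+i-1}} .
$$

The function $|D'(x)|=\ln2/((1+x)\ln^2(1+x))$ is log-convex. So is its moving integral $\Delta$. Hence $\Delta_{a+i-1}/\Delta_i$ is nondecreasing in $i$, and the mean of $i$ under the weights $\Delta_{a+i-1}$ is smallest at $a=1$. This proves the exact formula.

For the asymptotics, $i\Delta_i\sim\ln2/\ln^2i$, and therefore $Z_n-nD(n)=\sum_{i<n}i\Delta_i\sim n\ln2/\ln^2n$. ∎

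AP is not a sum of position discounts and needs a different rounding rule. The proof of the next theorem is in Appendix A.

**Theorem 13.** *For AP, $H_m-1\le\rho(m)\le(1+o(1))\ln m$.*

**Size of the ratio.** The effect is already large for ordinary list lengths. For standard NDCG, the formula exceeds 4 at $m=10$, 14 at $m=100$, and 39 at $m=1000$.

**Effect of the cut-off.** Theorem 8 of Chaudhuri and Tewari (2015) bounds the $\mathrm{NDCG}_k$ loss by a surrogate loss plus terms that depend on $k$ but not on $m$. Corollary 12 shows that no deterministic algorithm has an analogous guarantee in terms of the comparator's own margin loss.

## 8 Related Work

The closest work is Chaudhuri and Tewari (2015), whose minimax theorem is the case $K=0$ of Corollary 10. Jain, Natarajan and Tewari (2015) and Kar, Narasimhan and Jain (2015) give other ranking perceptrons, also with guarantees in terms of surrogate losses. Ailon (2014) proves regret bounds for online ranking with randomized algorithms. We know of no earlier determination of the deterministic competitive ratio for AP or NDCG.

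For the pairwise AUC loss, Balcan et al. (2008) give a deterministic reduction from ranking to classification that loses a factor 2 in regret. Ailon and Mohri (2008) show that deterministic reductions must lose this factor, while a randomized one need not. The linear case of Corollary 12 is the counterpart of these results, and Theorem 11 shows what replaces 2 for other discounts.

Alon, Moran and Moran (2026) show that identifying an order on $n$ items from counterexamples, $k$ of them untruthful, takes $\Theta(n\log n+nk)$ queries. Having to output a single linear order also makes noise more expensive in their model. Their feedback is one pair, and every incorrect order has the same cost. Raman, Subedi and Tewari (2024) separate deterministic from randomized learnability under set-valued feedback.

Several of our tools come from earlier work.

- Lemma 1 adapts the weighted majority argument of Littlestone and Warmuth (1994).
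- Splitting a learner into weighted copies that guess whether an update is valid goes back to Cesa-Bianchi et al. (1996) and Auer and Long (1999).
- The quantity $\psi$ is a partial AUC loss (see Narasimhan and Agarwal, 2013).
- Median rank aggregation was analyzed for the footrule distance by Dwork et al. (2001) and Fagin, Kumar and Sivakumar (2003). Lemma 4 needs a different guarantee, which holds against every relevant set at once.
- The block-average description of the polytope in Theorem 11 is known in majorization theory (see Dahl, 2001). The quantity $\rho(m)-1$ in that theorem is the non-convexity index of Schneider (1975) for the set of permuted discount vectors.

## 9 Conclusion

We determined the minimax loss of deterministic online ranking on non-separable data. The separable term $1/\gamma^2$ remains free of the list length. Each unit of comparator loss costs order $\log m$ under AP and order $\log^2m$ under NDCG, and we identified the best leading constants for both.

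Three questions remain open.

1. We have not determined the minimax loss when $1/\gamma<1+\log^*m$.
2. Our sharp ratios come with additive terms that depend on $d$ and $m$. We do not know whether they can be combined with an additive term $O(1/\gamma^2)$.
3. Algorithm 2 may store exponentially many vectors, while the efficient Algorithm 1 loses a factor $1/\gamma$ in the multiplier of $K$. We have not determined the best multiplier attainable in polynomial time.

## Appendix A. Proof of Theorem 13

We apply Lemma 1 in both directions.

**Lower bound.** Let $\mu$ be uniform over all rankings. Given $\pi$, let $S$ contain every document except the first one in $\pi$. Then $(m-1)\ell(\pi,S)=H_m-1$, whereas

$$
(m-1)\,\mathbb E\ell(\sigma,S)=\frac1m\sum_{p=1}^m(H_m-H_p)\le\frac1m\sum_{p=1}^m\ln\frac mp\le1 .
$$

**The rounding rule.** Fix $0<\delta<1/100$ and a distribution $\mu$. For each document $i$, define two quantiles:

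- $a_i$ is the smallest position with $\Pr(p_\sigma(i)\le a_i)\ge\delta$;
- $b_i$ is the largest position with $\Pr(p_\sigma(i)\ge b_i)\ge\delta$.

Then $a_i\le b_i$, and each of the events $p_\sigma(i)<a_i$ and $p_\sigma(i)>b_i$ has probability less than $\delta$. Let $\tilde p(i)$ be $p_\sigma(i)$ clipped to $[a_i,b_i]$, and put $\theta_i=\exp\mathbb E\ln\tilde p(i)$. The vector $\theta$ is $\delta$-central. Let $\pi$ sort the documents by increasing $\theta_i$.

Fix $S$ and write $\bar\ell=\mathbb E\ell(\sigma,S)$. Lemmas 2 and 4 give

$$
\psi(\pi,S)\le48\,\delta^{-2}\bar\ell .
\tag{7}
$$

If $\bar\ell\ge1/\ln m$, then $\ell(\pi,S)\le1\le\bar\ell\ln m$. If $r\le\ln m$, then $\ell(\pi,S)\le H_r\psi(\pi,S)=o(\ln m)\,\bar\ell$. We may therefore assume $\bar\ell<1/\ln m$ and $r>\ln m$. All asymptotic terms refer to $m\to\infty$ with $\delta$ fixed, and are uniform in $\mu$ and $S$.

Let $I$ be the set of irrelevant documents that $\pi$ places above its $\lceil\delta r\rceil$th relevant document. Splitting the sum in (1) at that document and using (7),

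$$
\ell(\pi,S)\le\frac{|I|}{r}H_m+\frac{\psi(\pi,S)}{\delta}\le\frac{|I|}rH_m+48\,\delta^{-3}\bar\ell .
\tag{8}
$$

It remains to show that $|I|$ is at most about $r\bar\ell$.

Let $k$ be the number of irrelevant documents among the first $r$ positions of $\sigma$. This is also the number of relevant documents outside those positions. Hence $k^2\le r^2\psi(\sigma,S)$, and $\mathbb Ek\le r\sqrt{2\bar\ell}=o(r)$. Put

$$
Y_i=\ln\frac r{p_\sigma(i)},\qquad\tilde Y_i=\ln\frac r{\tilde p(i)},\qquad\tau_i=\mathbb E\tilde Y_i=\ln\frac r{\theta_i}.
$$

Also put $B=\ln(1/\delta)$ and $\tau=1-\delta-2\delta B$, so that $0<\tau<1$.

**Step 1: every $i\in I$ has $\tau_i\ge\tau-o(1)$.** Let $U_j=\min((Y_j)_+,B)$. For every $\sigma$,

$$
\sum_{j=1}^mU_j=\sum_{p\le r}\min(\ln(r/p),B)=(1-\delta+o(1))\,r .
$$

Irrelevant documents contribute at most $B\,\mathbb Ek=o(r)$ to the expectation of this sum.

Discard the relevant documents with $b_j>r$, of which there are at most $\mathbb Ek/\delta=o(r)$. Also discard the first $\lceil\delta r\rceil-1$ relevant documents of $\pi$. Each discarded document contributes at most $B$. So some remaining relevant document $j$ has $\mathbb EU_j\ge1-\delta-\delta B-o(1)$.

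For this document, $\tilde Y_j\ge0$ always, and $\tilde Y_j\ge U_j$ unless $p_\sigma(j)<a_j$. Hence $\tau_j\ge\mathbb EU_j-\delta B\ge\tau-o(1)$. Every $i\in I$ precedes $j$ in $\pi$, so $\tau_i\ge\tau_j$.

**Step 2: removing the clipping.** For $i\in I$, let $U_i'=\min((Y_i)_+,1/\delta)$. If $\ln(r/a_i)\ge1/\delta$, then $U'_i=1/\delta$ with probability at least $\delta$, and so $\mathbb EU_i'\ge1$.

Otherwise, $\tilde Y_i\le U_i'$ whenever $p_\sigma(i)\le b_i$. On the complementary event, $\tilde Y_i$ takes its minimum value, which is at most $\tau_i$. Since $\tau_i>0$ for large $m$, we get $\tau_i\le\mathbb EU_i'+\delta\tau_i$. In both cases,

$$
\mathbb EU_i'\ge(1-\delta)\tau-o(1).
$$

**Step 3: charging the expected loss.** By (1), $r\ell(\sigma,S)=\sum_{i\notin S}c_i$, where $c_i$ is the sum of $1/p$ over the positions $p>p_\sigma(i)$ that hold relevant documents.

Suppose $i\in I$ and $p_\sigma(i)\le r$, and put $p_0=\max(p_\sigma(i),re^{-1/\delta})$. At most $k$ positions in $(p_0,r]$ hold irrelevant documents, so

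$$
c_i\ge\ln\frac r{p_0}-\frac{k+1}{p_0}\ge U_i'-\frac{(k+1)e^{1/\delta}}r .
$$

The final bound also holds when $p_\sigma(i)>r$, since then $U_i'=0$. Taking expectations and summing over $I$ gives

$$
r\bar\ell\ge|I|\,\big((1-\delta)\tau-o(1)\big).
$$

Substituting this into (8) yields $\limsup_{m\to\infty}\rho(m)/\ln m\le1/((1-\delta)\tau)$. The right side tends to 1 as $\delta\to0$. ∎
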